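# Maxout Input Convex Networks Exploit the Smoothness of Every Convex Function, and Scalar Activations Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex neural networks guarantee convexity through sign constraints on their weights. Their general approximation guarantee, of order $\varepsilon^{-d/2}$ units for accuracy $\varepsilon$ in dimension $d$, does not improve with the smoothness of the target. We show that the type of unit decides whether such an improvement is possible. Input convex maxout networks approximate every analytic convex function with $\operatorname{polylog}(1/\varepsilon)$ units, and every $C^s$ convex function with $\varepsilon^{-O(d/s)}$ units. Strong convexity is not required. In contrast, we exhibit a rational convex function for which standard input convex networks need $\varepsilon^{-\lfloor d/2\rfloor/2}$ units, up to a logarithmic factor. This lower bound holds in $L^1$, for any depth, any weights and any convex nondecreasing scalar activations. A maximum of affine functions attains it. The worst-case size exponent for smooth convex targets is therefore of order $d/s$ with maxout units and of order $d$ with scalar activations.

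**Keywords:** approximation theory, input convex neural networks, maxout networks, curse of dimensionality.

## 1. Introduction

Neural networks that are convex in their input are used in structured prediction (Amos, Xu and Kolter, 2017), control (Chen, Shi and Zhang, 2019), optimal transport (Makkuva et al., 2020) and generative modeling (Huang et al., 2021). The standard model is the input convex neural network (ICNN). It combines convex nondecreasing scalar activations with nonnegative weights between hidden units. A second model uses maxout units, each of which takes the maximum of two convex functions (Domingo-Enrich, Schiff and Mroueh, 2022; Hundrieser, Kong and Schmidt-Hieber, 2026).

The cost of these constraints is not well understood. Unconstrained ReLU networks approximate $C^s$ functions with about $\varepsilon^{-d/s}$ units (Yarotsky, 2017), and analytic functions with polylogarithmically many (Opschoor, Schwab and Zech, 2022). Smoothness thus offsets dimension. The general guarantees for input convex networks instead pass through maxima of affine functions (Chen, Shi and Zhang, 2019; Park and Kim, 2026). They inherit the classical size $\varepsilon^{-d/2}$ of polyhedral approximation (Dudley, 1974), however smooth the target is.

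Hundrieser, Kong and Schmidt-Hieber (2026) showed that the two models can differ. ReLU ICNNs need order $\varepsilon^{-1/2}$ units for $x^2$, while input convex maxout networks need only order $\log(1/\varepsilon)$. Their construction extends to monomials and to analytic functions whose Taylor coefficients of order at least two are nonnegative. Two questions remain. Can maxout networks exploit the smoothness of an arbitrary convex function? Can a standard ICNN do so if its activation is chosen well? The example $x^2$ does not decide the second question, since two squared ReLU units represent it exactly.

There are three difficulties. First, a lower bound for arbitrary activations cannot count linear pieces or parameters. Second, the usual upper bounds locate the input in a grid and evaluate a local polynomial, and neither operation preserves convexity. Third, a smooth convex function may be flat along directions that vary from point to point. The regions where its tangent planes are accurate then have very different shapes.

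We answer the first question affirmatively and the second negatively. For maxout networks, we show that a convex polynomial of degree $n$ can be approximated with size polynomial in $n$ and $\log(1/\varepsilon)$. The network carries a tangent plane together with small perturbations that encode its point of tangency, and uses them to compute a better tangent plane. For ICNNs, we give a rational function that is affine along a family of nonparallel flats. One unit can supply the required curvature near only logarithmically many of these flats.

Section 2 defines the function and network classes. Section 3 develops one technique for each difficulty. Section 4 contains the approximation theorems, Section 5 applies them to regression, and Section 6 discusses what remains open. The Appendix proves two supporting propositions.

## 2. Preliminaries

### 2.1. Convex function classes

Let $\mathcal X=[-1,1]^d$ and $\mathcal X^+=[-2,2]^d$. Targets are convex on $\mathcal X^+$, and errors are measured on $\mathcal X$. For an integer $s\ge3$, let $\mathcal C^s_d$ consist of the convex $C^s$ functions on $\mathcal X^+$ whose partial derivatives of orders $0,\dots,s$ are bounded by one. A target is called *analytic* if it is real analytic on a neighborhood of $\mathcal X^+$.

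We write $|v|$ for the Euclidean norm and $|v|_H^2=v^\top Hv$. Positive constants $c,C,C_0,\dots$ depend only on $d$ unless stated otherwise.

We use Markov's inequality in the following form (Wilhelmsen, 1974). If a convex body contains a Euclidean unit ball, and a polynomial $g$ of degree at most $n$ satisfies $|g|\le1$ on the body, then $|\nabla g|\le2n^2$ there. Iteration gives
$$
\|\nabla^kg\|\le(2n^2)^k \tag{1}
$$
on the body, in the multilinear operator norm. The classical Markov inequality gives (1) on the interval $[0,1]$ as well.

Our lower bound concerns one explicit function. Let $d\ge2$ and $r=\lfloor d/2\rfloor$. For $x,\tau\in\mathbb R^r$, set
$$
f_*(x,\tau)=x^\top A(\tau)^{-1}x,\qquad A(\tau)=I+\frac{e_1\tau^\top+\tau e_1^\top}{10\sqrt r}.
$$
If $d$ is odd, $f_*$ ignores the last coordinate. This function is a squared Mahalanobis norm, viewed jointly in the vector and the covariance matrix. The eigenvalues of $A(\tau)$ lie in $[0.6,1.4]$ on $\mathcal X^+$, so $f_*$ is analytic.

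For $p\in\mathbb R^r$, the affine function $m_p(x,\tau)=2p^\top x-p^\top A(\tau)p$ satisfies
$$
f_*(x,\tau)-m_p(x,\tau)=|x-A(\tau)p|^2_{A(\tau)^{-1}}. \tag{2}
$$
Hence $f_*=\max_pm_p$ is convex. It is affine along each flat $R_p(\tau)=(A(\tau)p,\tau)$.

### 2.2. Network classes

An *ICNN with $N$ units* is a function
$$
\Phi=l_0+\sum_{v=1}^Na_v\sigma_v(u_v),\qquad u_v=l_v+\sum_{k<v}a_{vk}\sigma_k(u_k). \tag{3}
$$
Here the $l_v$ are affine functions of the input, all $a_v,a_{vk}$ are nonnegative, and each $\sigma_v:\mathbb R\to\mathbb R$ is convex and nondecreasing. Every preactivation $u_v$ is convex. The activations may differ between units and may depend on the target and the accuracy. Depth, connectivity and weight magnitudes are unrestricted.

An *input convex maxout network* replaces each $\sigma_v(u_v)$ by $\max\{u_v,u_v'\}$. Both arguments are an affine function plus a nonnegative combination of earlier units. Since $\max\{z,z\}=z$, such a network can be put in the layered form of Hundrieser, Kong and Schmidt-Hieber (2026) with at most $N^2$ units.

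Let $N_{\rm ICNN}(f,\varepsilon)$ and $N_{\max}(f,\varepsilon)$ be the least numbers of units giving uniform error at most $\varepsilon$ on $\mathcal X$. The identity $\max\{G,l\}=l+(G-l)_+$ shows that either model represents a maximum of $N+1$ affine functions with $N$ units.

## 3. Three key techniques

### 3.1. Locating a unit that creates curvature

Suppose that an ICNN bends more between two points than it does along certain test directions. The next lemma finds a single preactivation that increases between the two points and is controlled along all test directions.

**Lemma 3.1.** *Let $\Phi$ be an ICNN, let $X_0,X_1\in\mathbb R^d$, and put $\Delta=\Phi(X_0)+\Phi(X_1)-2\Phi((X_0+X_1)/2)$. For $a=0,1$, let $V_a$ be a finite family of pairs $(z,\omega)\in\mathbb R^d\times(0,1]$ such that*
$$
\sum_{(z,\omega)\in V_a}\omega\{\Phi(X_a+z)+\Phi(X_a-z)-2\Phi(X_a)\}<\Delta/2. \tag{4}
$$
*Then there are $a\in\{0,1\}$ and a preactivation $u$ with $u(X_{1-a})>u(X_a)$ and*
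$$
\omega\{u(X_a\pm z)-u(X_a)\}\le u(X_{1-a})-u(X_a)\quad\text{for all }(z,\omega)\in V_a. \tag{5}
$$

*Proof.* Let $\sigma_v'$ denote the right derivative. For $\theta\in\mathbb R^N$, define the nonnegative convex functions
$$
b_v^\theta(t)=\sigma_v(t)-\sigma_v(\theta_v)-\sigma_v'(\theta_v)(t-\theta_v).
$$
Substituting these in (3), from the last unit to the first, gives
$$
\Phi=l^\theta+\sum_v\beta_v(\theta)\,b_v^\theta(u_v),\qquad
\beta_v(\theta)=a_v+\sum_{k>v}\beta_k(\theta)\sigma_k'(\theta_k)a_{kv}, \tag{6}
$$
where $l^\theta$ is affine. Each $\beta_v$ is nonnegative and nondecreasing in every coordinate of $\theta$.

Put $\theta^a_v=u_v(X_a)$, $\theta_v=\min\{\theta_v^0,\theta_v^1\}$ and $I_a=\{v:\theta_v^a<\theta_v^{1-a}\}$. Compute $\Delta$ from (6) and discard the nonpositive midpoint terms. Since $\beta_v(\theta)\le\beta_v(\theta^a)$, we obtain
$$
\Delta\le\sum_{a=0}^1\sum_{v\in I_a}\beta_v(\theta^a)\,b_v^{\theta^a}(u_v(X_{1-a})).
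$$
Choose $a$ for which the inner sum is at least $\Delta/2$. By (6) at $\theta^a$, the left side of (4) equals
$$
\sum_v\beta_v(\theta^a)\sum_{(z,\omega)\in V_a}\omega\big\{b_v^{\theta^a}(u_v(X_a+z))+b_v^{\theta^a}(u_v(X_a-z))\big\}.
$$
Comparing the two sums yields $v\in I_a$ such that, with $u=u_v$ and $b=b_v^{\theta^a}$,
$$
b(u(X_{1-a}))>\omega\, b(u(X_a\pm z))\quad\text{for all }(z,\omega)\in V_a.
$$
If (5) failed at $Z=X_a\pm z$, then $u(X_{1-a})=(1-\lambda)u(X_a)+\lambda u(Z)$ for some $0<\lambda<\omega$. Convexity and $b(u(X_a))=0$ would give $b(u(X_{1-a}))\le\omega\, b(u(Z))$, a contradiction. ∎

### 3.2. Computing on top of a convex baseline

A *homogeneous circuit* is built from its inputs by binary maxima, convex combinations and additions of constants. Its size is its number of maxima. Its output $\Psi$ is nondecreasing and satisfies
$$
\Psi(z+t\mathbf 1)=\Psi(z)+t,\qquad |\Psi(z)-\Psi(z')|\le\|z-z'\|_\infty. \tag{7}
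$$
Applying $\Psi$ to input convex maxout networks gives another such network. By (7), if the inputs are perturbations of a common baseline, the circuit acts on the perturbations and leaves the baseline intact.

These circuits can perform Boolean computation at the price of a smaller amplitude. Carrying each bit together with its complement is a standard device of monotone circuit theory; see Berkowitz (1982) for a related removal of negations.

A *program* is a sequence of stages, each of which appends new bits to those already available. There are two kinds of stage:

- A Boolean circuit with fan-in two and depth $D$ has cost $2^D$. Its size is its number of gates.
- A table, meaning an arbitrary map from $k$ bits to $m$ bits, has cost $k$ and size $m2^k$.

Costs multiply and sizes add. The number of output bits is included in the size.

**Lemma 3.2.** *Suppose that, for $b$ in a nonempty set of bit strings, a program of cost $\Gamma$ and size $S$ outputs the binary digits of the positive and negative parts of $\lambda_0(b),\dots,\lambda_d(b)\in[-1,1]$. For every $Q\ge8(d+1)\Gamma$, there is a homogeneous circuit of size $O(S)$ with $\Psi(0)\le2$ and*
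$$
\Psi(b,\mathbf 1-b,\xi,-\xi)=\frac1Q\Big\{\lambda_0(b)+\sum_{i=1}^d\lambda_i(b)\xi_i\Big\}
$$
*for all such $b$ and all $\xi\in[-1,1]^d$.*

*Proof.* On these inputs, $\max\{b_1,1-b_1\}-1=0$. We can therefore produce constants, and multiply any value by a factor in $[0,1]$.

Represent a bit $\beta$ at amplitude $\gamma$ by the pair $(\gamma\beta,\gamma(1-\beta))$. Negation exchanges the two entries. A maximum computes a disjunction at the same amplitude. A conjunction is computed by
$$
\max\Big\{0,\ \frac1k\sum_{i=1}^k\gamma\beta_i-\frac{k-1}{k}\gamma\Big\}=\frac\gamma k\prod_{i=1}^k\beta_i.
$$
By De Morgan's laws, one layer of a Boolean circuit loses a factor two in amplitude. For a table, form the $2^k$ conjunctions that identify its input. Every output bit and its complement are disjunctions of these, so the loss is a factor $k$. All output bits are thus available at amplitude $\gamma=1/\Gamma$.

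For an output bit $\beta$ and $z\in\{\pm1,\pm\xi_i\}$, we have
$$
\max\Big\{\frac{\gamma\beta+\gamma z}{2}-\frac\gamma2,\ \frac{\gamma(1-\beta)}2-\frac\gamma2\Big\}=\frac\gamma2\beta z.
$$
Give this product weight $2^{1-k}\Gamma/Q$ when the bit has place value $2^{-k}$. The weights sum to at most $8(d+1)\Gamma/Q\le1$. Putting the remaining weight on zero gives the required output.

Finally, a valid input has entries at least $-1$ and output at most $1$. Monotonicity and (7) give $\Psi(0)\le2$. ∎

### 3.3. Separating tangent planes by colors

Fix $n\ge2$ and $0<\varepsilon\le1/2$. Let $F$ be a polynomial of degree at most $n$ that is convex and bounded in absolute value by one on $\mathcal X^+$. Write $\ell_y$ for its tangent plane at $y$, and put $D(x,y)=F(x)-\ell_y(x)$.

We divide the tangent planes at each accuracy into a small number of classes, so that at most one plane of a class is accurate at any input. Related geometry appears in Bruna, Nagel and Wainger (1988), and a related hierarchy in Arya, da Fonseca and Mount (2017). The amplitudes of our local coordinates shrink as the resolution increases, so that no stage has to amplify. Shi et al. (2026) use such a rescaling to control norm products in ReLU networks.

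**Scales.** Let $Q\ge100d^3n^6$ be a power of two, to be fixed in Proposition 4.2. Set
$$
t_j=Q^{-6j},\qquad \delta_j=Q^{-3}t_j,\qquad T_j=Q^9t_j,\qquad a_j=T_j/10,\qquad K=Q^7.
$$
Thus $K^2\delta_j=Q^2T_j$. Let $J$ be the first index with $T_J\le\varepsilon/2$, and put $\eta=t_J/J$.

Fix a piecewise polynomial $\widehat F$ whose value, gradient and Hessian are within $\eta$ of those of $F$ on each piece. Proposition 4.2 specifies it. Let $\widehat\ell_y$ be its tangent plane at $y$, and define
$$
H_j(y)=\nabla^2F(y)+2t_jI,\qquad \widehat H_j(y)=\nabla^2\widehat F(y)+2t_jI .
$$
Then $\frac12H_j\preceq\widehat H_j\preceq\frac32H_j$. By (1), the eigenvalues of $\widehat H_j$ lie in $[t_j,Q]$.

Factor $\widehat H_j(y)=U^\top\operatorname{diag}(\pi_1,\dots,\pi_d)U$, with $U$ upper triangular and with unit diagonal. The pivot $\pi_i$ is the minimum of $|v|^2_{\widehat H_j(y)}$ over vectors with $v_i=1$ and $v_k=0$ for $k>i$. Hence pivots are monotone in the matrix and lie between its extreme eigenvalues.

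**Nodes and colors.** A *node of level $j$* is a point $y\in\mathcal X^+$ together with spacings $w_1,\dots,w_d\in2^{\mathbb Z}$ such that
$$
y_i\in w_i\mathbb Z,\qquad \delta_j/4\le\pi_iw_i^2\le9\delta_j\qquad(1\le i\le d). \tag{8}
$$
Its *color* consists of $w$ and the residues $y_i/w_i \bmod K$. Since $\delta_j/(4Q)\le w_i^2\le1$, each level has at most $\{CK\log(Q/\varepsilon)\}^d$ colors. We denote a node by $y$ when its level and color are understood.

The *section* and the *local coordinates* of a node are
$$
S_y=\{x\in\mathcal X:D(x,y)\le T_j\},\qquad \xi_{y,i}(x)=\frac{(U(x-y))_i}{Kw_i}.
$$
By (8), every vector $v$ satisfies
$$
\Big|\frac{(Uv)_i}{Kw_i}\Big|^2\le\frac{4|v|^2_{\widehat H_j(y)}}{Q^2T_j}. \tag{9}
$$
The *signals* of a node are the affine functions $\pm\xi_{y,i}$, the binary digits of the numbers $y_i+2$, and the complements of these digits. We use a common length $O(\log(Q/\varepsilon))$ for all digit strings. The signal of type $\psi$ is denoted by $\psi_y$.

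**Successors.** Let $y$ be a node of level $j$, and let $(w',\rho)$ be a color of level $j+1$. Back substitution determines a unique point $y'$ with
$$
y_i'\in w_i'(\rho_i+K\mathbb Z),\qquad (U(y'-y))_i\in[-Kw_i'/2,\,Kw_i'/2). \tag{10}
$$
We call $y'$ the *successor* of $y$ in that color if it is a node of level $j+1$ and, for every signal type $\psi$, the unique expansion
$$
\widehat\ell_{y'}-\widehat\ell_y+a_{j+1}\psi_{y'}=\mu_0+\sum_{i=1}^d\mu_i\xi_{y,i}
\quad\text{has}\quad \max_{0\le i\le d}|\mu_i|\le a_j/Q. \tag{11}
$$
Otherwise $y$ has no successor in that color.

**Lemma 3.3.** *Let $y$ be a node of level $j$, and let $x\in\mathcal X$.*

1. *Every signal satisfies $|\psi_y(x)|\le\max\{1,D(x,y)/T_j\}$.*
2. *If $z\ne y$ is a node of the same level and color, then $\max\{D(x,y),D(x,z)\}>2T_j$.*
3. *Every successor $y'$ of $y$ satisfies $S_{y'}\subset S_y$.*

*Proof.* The polynomial $\lambda\mapsto D(y+\lambda(x-y),y)$ takes values in $[0,D(x,y)]$ on $[0,1]$. Its derivative at one is $D(x,y)+D(y,x)$. Thus (1) gives, for any two points of $\mathcal X^+$,
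$$
D(y,x)\le2n^2D(x,y). \tag{12}
$$
For $z\in\mathcal X^+$, put $M=\max\{D(x,y),D(x,z)\}$. By (12) and convexity, $0\le D(\cdot,x)\le2n^2M$ on the segment $[y,z]$. Applying (1) on this segment gives $|z-y|^2_{\nabla^2F(y)}\le8n^6M$. Hence
$$
|z-y|^2_{\widehat H_j(y)}\le12n^6M+48dt_j\le Q\max\{M,T_j\}.
$$
By (9), we conclude that $|\xi_{y,i}(z)|^2\le(4/Q)\max\{1,M/T_j\}$.

Taking $z=x$ proves the first claim. For the second, let $i$ be the last coordinate in which $z$ and $y$ differ. Then $|\xi_{y,i}(z)|\ge1$, which forces $M>2T_j$.

For the third claim, average (11) over the two signals $\pm\xi_{y',1}$. Together with the first claim, this gives
$$
|\ell_{y'}(x)-\ell_y(x)|\le\frac{d+1}{10Q}\max\{T_j,D(x,y)\}+Q\eta\le\frac12\max\{T_j,D(x,y)\}.
$$
Thus $D(x,y)>T_j$ implies $D(x,y')>T_j/2>T_{j+1}$. ∎

## 4. Approximation theory

### 4.1. Main approximation results

We first treat convex polynomials. The proof uses two supporting propositions, which are stated in Section 4.3.

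**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. If $F$ is a polynomial of degree at most $n$ that is convex and satisfies $|F|\le1$ on $\mathcal X^+$, then*
$$
N_{\max}(F,\varepsilon)\le Cn^{86d}\log^C(n/\varepsilon).
$$

*Proof.* Call a node *reached* if it has level zero or is a successor of a reached node. Discard all colors that contain no reached node. Put $E_j=jQ\eta$.

**Step 1. The quantities carried by the network.** For each level $j$, color $\chi$ and signal type $\psi$, we construct an input convex maxout network $G_{\chi,\psi}$ with two properties on $\mathcal X$:

- (a) $|G_{\chi,\psi}-\ell_y-a_j\psi_y|\le E_j$ on $S_y$, for every reached node $y$ of color $\chi$.
- (b) $G_{\chi,\psi}\le F-T_j/2+E_j$ outside the union of these sections.

At level zero we have $Kw_i\ge Q^5/2>4$, so each color contains just one node $y$. Take the affine function $G_{\chi,\psi}=\ell_y+a_0\psi_y$. Property (a) is immediate. Property (b) follows from the bound
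$$
\ell_y(x)+a_j\psi_y(x)\le F(x)-0.9\,D(x,y)\qquad(x\in\mathcal X\setminus S_y), \tag{13}
$$
which holds at every level by Lemma 3.3(1).

**Step 2. Passing to the next level.** Fix a color $\chi'$ of level $j+1$ and a signal type $\psi'$. For each color $\chi$ of level $j$, apply the circuit of Proposition 4.2 to the networks $(G_{\chi,\psi})_\psi$, and call the result $W_\chi$. Define
$$
G_{\chi',\psi'}=\max_\chi W_\chi .
$$
For $x\in\mathcal X$, equation (7) and the induction hypothesis leave three cases.

- If $x$ lies in no reached section of color $\chi$, then $W_\chi(x)\le F(x)-T_j/2+2a_j+E_j$.
- If $x\in S_y$ for a reached node $y$ of color $\chi$ with no successor of color $\chi'$, then $W_\chi(x)\le F(x)-a_j/Q+E_j$.
- If $x\in S_y$ for a reached node $y$ of color $\chi$ with a successor $z$ of color $\chi'$, then $W_\chi(x)$ is within $E_{j+1}$ of $\ell_z(x)+a_{j+1}\psi'_z(x)$.

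In the first two cases, $W_\chi(x)\le F(x)-2T_{j+1}+E_{j+1}$. Together with (13) in the third case, this proves (b) at level $j+1$.

To prove (a), let $x\in S_{y'}$ for a reached node $y'$ of color $\chi'$. The desired value
$$
V=\ell_{y'}(x)+a_{j+1}\psi'_{y'}(x)
$$
is at least $F(x)-1.1\,T_{j+1}$. By Lemma 3.3(3), some $\chi$ falls in the third case with $z=y'$. Every such $W_\chi(x)$ is within $E_{j+1}$ of $V$.

If the third case occurs with $z\ne y'$, then $D(x,z)>2T_{j+1}$ by Lemma 3.3(2). In view of (13), all remaining $W_\chi(x)$ are therefore at most $F(x)-1.8\,T_{j+1}+E_{j+1}\le V+E_{j+1}$. This proves (a).

**Step 3. Output and size.** Fix any signal type $\psi$, and let $\Phi=\max_\chi G_{\chi,\psi}$ at level $J$. Properties (a) and (b) give $\Phi\le F+a_J+E_J$. By Proposition 4.1, every $x\in\mathcal X$ belongs to a reached section of level $J$. Hence $\Phi\ge F-T_J-a_J-E_J$. Since $E_J=Qt_J\le T_J/10$, the error is at most $2T_J\le\varepsilon$.

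We use one circuit for each level, pair of colors and signal type. The total number of units is at most $CQ^{14d}n^{2d}\log^C(n/\varepsilon)$. The bound $Q\le Cn^6\log^C(n/\varepsilon)$ finishes the proof. ∎

We next show that scalar activations cannot achieve such a result, even for average error.

**Theorem 4.2.** *Let $d\ge2$ and $r=\lfloor d/2\rfloor$. For all sufficiently small $\varepsilon>0$, every ICNN with $N$ units and $\|\Phi-f_*\|_{L^1(\mathcal X)}\le\varepsilon$ satisfies*
$$
N\ge\frac{c\,\varepsilon^{-r/2}}{\log(1/\varepsilon)}.
$$
*Conversely, a maximum of $C\varepsilon^{-r/2}$ affine functions approximates $f_*$ uniformly within $\varepsilon$.*

*Proof.* For the converse, take the maximum of $m_p$ over a grid of spacing $c\sqrt\varepsilon$ in a bounded set containing all the points $A(\tau)^{-1}x$. Equation (2) gives the error bound.

For the lower bound, we may assume $d=2r$. Indeed, if $d$ is odd, Fubini's theorem lets us fix the last coordinate without increasing the error.

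**Step 1. Flats on which the error is small.** We use the standard fact that a convex function on $\mathcal X$ is bounded in absolute value on $[-3/4,3/4]^d$ by $C$ times its $L^1(\mathcal X)$ norm. In particular, second differences of $\Phi$ within this smaller cube are bounded by a constant $C_0$. Fix $\kappa\in(0,1)$ with $r\kappa^2(2+C_0)\le1/4$.

Let $P=[-1/(20r),1/(20r)]^r$. For $p\in2P$, define
$$
\mathcal E(p)=\int_{[-1,1]^{2r}}|\Phi-f_*|\big(A(\tau)p+\sqrt\varepsilon z,\ \tau\big)\,dz\,d\tau .
$$
A change of variables in $p$ gives $\int_{2P}\mathcal E(p)\,dp\le C\varepsilon$.

For fixed $p$, the argument of the integrand is affine in $(z,\tau)$. In these coordinates $\Phi-m_p$ is convex, and by (2) its $L^1$ norm is at most $\mathcal E(p)+C\varepsilon$. Evaluation at $z=0$ gives
$$
|\Phi-f_*|(R_p(\tau))\le C\{\mathcal E(p)+\varepsilon\}\qquad(\|\tau\|_\infty\le3/4).
$$
For small $h>0$, consider the $4r+3$ offsets
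$$
0,\quad he_1,\quad 2he_1,\quad \pm\kappa he_i,\quad 2he_1\pm\kappa he_i\qquad(1\le i\le r).
$$
By the integral bound on $\mathcal E$, there is a constant $C_1$, independent of $h$, with the following property. For at least half of the points $p\in P$ in measure, and for every offset $o$,
$$
|\Phi-f_*|(R_{p+o}(\tau))\le E:=C_1\varepsilon\qquad(\|\tau\|_\infty\le3/4).
$$
Set $h^2=16rE$. Choose a maximal $C_2h$-separated set of these points, where $C_2$ is fixed in Step 3. This set has at least $ch^{-r}$ elements.

**Step 2. Assigning a unit to each selected point.** For a selected $p$, put $X_0=(p,0)$ and $X_1=(p+2he_1,0)$. Since $f_*(x,0)=|x|^2$, the quantity $\Delta$ of Lemma 3.1 is at least $2h^2-4E$. At $X_a=(p_a,0)$, use the following tests for $1\le i\le r$.

| Direction | Weight | Bound on the second difference of $\Phi$ |
|---|---|---|
| $R_{p_a}(e_i/2)-R_{p_a}(0)$ | $1$ | $4E$ |
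| $(\kappa he_i,0)$ | $1$ | $2\kappa^2h^2+4E$ |
| $(e_i/2,0)$ | $\kappa^2h^2$ | $C_0$ |

The weighted sum is at most $8rE+h^2/4<h^2-2E\le\Delta/2$. Lemma 3.1 therefore supplies an index $a$ and a preactivation $u$.

Rename $p_a$ as $p$. The renamed points remain $(C_2-2)h$-separated. Write $X=X_a$, $Y=X_{1-a}$ and $\zeta_p=u(Y)$. Let $L_p$ be an affine minorant of $u$ that agrees with $u$ at $Y$, and let $g_p\in\mathbb R^r$ be its gradient in $x$. Then
$$
0<\zeta_p-u(X)\le\zeta_p-L_p(X)\le2h|g_{p,1}|. \tag{14}
$$
In particular, $g_p\ne0$. Each family of tests now has one consequence.

The first family and convexity give $u(R_p(\tau))\le\zeta_p$ for $\|\tau\|_1\le1/2$. The affine function $L_p\circ R_p$ is thus at most $\zeta_p$ on this symmetric set, and at least $\zeta_p-2h|g_p|$ at its center. Hence
$$
\zeta_p-4h|g_p|\le L_p(R_p(\tau))\le u(R_p(\tau))\le\zeta_p\qquad(\|\tau\|_1\le1/2). \tag{15}
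$$

The second family gives $L_p(X)+\kappa h|g_{p,i}|\le\zeta_p$ for each $i$. By (14),
$$
|g_p|\le C|g_{p,1}|. \tag{16}
$$

The third family gives $u(x,0)-u(X)\le C|g_p|/h$ for $\|x-p\|_1\le1/2$. Convexity and reflection about $p$ give the matching lower bound $-C|g_p|/h$. Every subgradient of $u(\cdot,0)$ within $\ell^1$ distance $1/4$ of $p$ therefore has norm at most $C|g_p|/h$. The set $2P$ has $\ell^1$ diameter $1/5$. Thus every other point $q$ assigned to the same unit satisfies
$$
|g_q|\le C|g_p|/h. \tag{17}
$$

**Step 3. Counting the points assigned to one unit.** Let $p\ne q$ be assigned to the same unit. Put $g=g_p$, $w=q-p$ and $z=g_1w+w_1g$. Since $z_1=2g_1w_1$, inequality (16) gives
$$
|g_1||w|\le|z|+|w_1||g|\le C|z|,\qquad\text{and hence}\qquad |z|\ge c|g||w|.
$$
For $\|\tau\|_1\le1/2$, apply (15) at both $q$ and $p$ to obtain
$$
\begin{aligned}
\zeta_q\ge u(R_q(\tau))&\ge L_p(R_p(\tau))+g^\top A(\tau)w\\
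&\ge\zeta_p-4h|g|+g^\top w+\frac{\tau^\top z}{10\sqrt r}.
\end{aligned}
$$
The maximum of the last term over $\tau$ is at least $2c_0|g||w|$, where $c_0>0$ does not depend on $C_2$. Take $C_2=2+4/c_0$, so that $4h\le c_0|w|$. Then
$$
\zeta_q-\zeta_p\ge g_p^\top(q-p)+c_0|g_p||q-p|.
$$
Adding the same inequality with $p$ and $q$ exchanged yields
$$
|g_p-g_q|\ge c_0(|g_p|+|g_q|).
$$
By a volume comparison, each shell $2^k\le|g|<2^{k+1}$ contains at most $C$ of these vectors. By (17), they occupy at most $C\log(1/h)$ shells. Each unit thus receives at most $C\log(1/h)$ of the selected points. There are at least $ch^{-r}$ selected points, and $h^2$ is a constant multiple of $\varepsilon$. ∎

The two theorems determine the order of the worst-case size exponents. For either model, define
$$
\alpha_\bullet(s,d)=\limsup_{\varepsilon\downarrow0}\frac{\log\sup_{f\in\mathcal C_d^s}N_\bullet(f,\varepsilon)}{\log(1/\varepsilon)}.
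$$

**Corollary 4.1.** *Every analytic convex target $f$ satisfies $N_{\max}(f,\varepsilon)\le C_f\log^C(1/\varepsilon)$ for $0<\varepsilon\le1/2$. Moreover, for $d\ge2$ and $s\ge3$,*
$$
\frac d{4s}\le\alpha_{\max}(s,d)\le\frac{86d}{s-2},\qquad
\frac{\lfloor d/2\rfloor}2\le\alpha_{\rm ICNN}(s,d)\le\frac d2 .
$$

*Proof.* For $f\in\mathcal C_d^s$, there are polynomials of degree at most $n$ with $C^2(\mathcal X^+)$ error at most $C_{s,d}n^{2-s}$. This follows by extending $f$ and applying the simultaneous Jackson theorem (Bagby, Bos and Levenberg, 2002). For analytic $f$, truncated Chebyshev expansions converge geometrically in $C^2(\mathcal X^+)$.

If a polynomial approximates the value and the Hessian of $f$ within $\varepsilon$, adding $\varepsilon|x|^2/2$ makes it convex. Its error is then at most $(1+2d)\varepsilon$. After rescaling, apply Theorem 4.1 with $n=O(\varepsilon^{-1/(s-2)})$ or $n=O(\log(1/\varepsilon))$. This proves both maxout upper bounds.

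A class with $k$ real parameters that is evaluated by $t$ arithmetic operations and comparisons has pseudo-dimension $O(kt)$ (Goldberg and Jerrum, 1995). Maxout networks with $N$ units therefore have pseudo-dimension at most $CN^4$. Add disjoint smooth bumps of width $h$, height $c_{s,d}h^s$ and arbitrary signs to $|x|^2/(8d)$. All resulting functions belong to $\mathcal C_d^s$. Approximating them within half the bump height shatters $ch^{-d}$ points. This gives $\alpha_{\max}\ge d/(4s)$.

A positive multiple of $f_*$ belongs to $\mathcal C_d^s$, so Theorem 4.2 gives the ICNN lower bound. Tangent planes on a grid of spacing $c\sqrt\varepsilon$ give the ICNN upper bound. ∎

### 4.2. Comparison with existing approximation bounds

The closest results are those of Hundrieser, Kong and Schmidt-Hieber (2026). Corollary 4.1 removes their sign condition on Taylor coefficients and also covers finite smoothness. For the particular functions they treat, their constructions are much smaller than ours. Their ICNN lower bound applies to standard and leaky ReLU activations and has exponent $1/2$. Theorem 4.2 applies to every admissible scalar activation, and its exponent grows linearly with dimension. It also covers convex quadratic skip connections, since each is a sum of at most $2d$ squared ReLU units and an affine function.

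Hertrich and Loho (2024) obtain size lower bounds for piecewise linear input convex networks from extension complexity. Bakaev et al. (2025) obtain depth lower bounds for ReLU ICNNs. Our separation uses a single analytic target in each fixed dimension $d\ge2$. Unconstrained ReLU networks simulate a maxout unit through $\max\{u,u'\}=u+(u'-u)_+$. Hence they too approximate $f_*$ with polylogarithmic size, while every ICNN needs polynomial size.

The obstruction persists under a small amount of strong convexity. The function $f_*+\lambda|\cdot|^2$ is $2\lambda$-strongly convex and lies within $d\lambda$ of $f_*$ on $\mathcal X$. For small $\varepsilon$ and $\lambda$, an ICNN approximating it within $\varepsilon$ therefore needs at least $c(\varepsilon+\lambda)^{-r/2}/\log\{1/(\varepsilon+\lambda)\}$ units.

### 4.3. Supporting propositions

We retain the notation of Section 3.3. The first proposition shows that the successor rule reaches every input.

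**Proposition 4.1 (Coverage).** *For every $x\in\mathcal X$, there are nodes $y_0,\dots,y_J$ of levels $0,\dots,J$ such that each $y_{j+1}$ is a successor of $y_j$ and $x\in S_{y_J}$.*

The second proposition implements the rule for all nodes of a color with one circuit.

**Proposition 4.2 (Transition circuits).** *One can choose $Q\le Cn^6\log^C(n/\varepsilon)$ and $\widehat F$ as follows. For every $j<J$, colors $\chi,\chi'$ of levels $j,j+1$, and signal type $\psi'$, there is a homogeneous circuit $\Psi$ of size at most $Cn^{2d}\log^C(n/\varepsilon)$ with $\Psi(0)\le2a_j$. For every node $y$ of color $\chi$ and every $x\in S_y$, its value at $(a_j\psi_y(x))_\psi$ is:*

- *equal to $-a_j/Q$, if $y$ has no successor of color $\chi'$;*
- *within $Q\eta$ of $\ell_{y'}(x)-\ell_y(x)+a_{j+1}\psi'_{y'}(x)$, if $y'$ is its successor of color $\chi'$.*

## 5. Statistical estimation

Let $(X_i,Y_i)$, $1\le i\le m$, be independent copies of a pair $(X,Y)$, where $m\ge3$, $X$ is uniform on $\mathcal X$ and $|Y|\le M$. Write $f_0(x)=\mathbb E(Y\mid X=x)$. The risk of an estimator is $\mathbb E\{\widehat f(X)-f_0(X)\}^2$, with $X$ independent of the sample. We assume that the least squares minimizer below exists and is measurable.

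**Corollary 5.1.** *Let $f_0$ be an analytic convex target. Consider least squares over input convex maxout networks that have $\lceil C_{f_0}\log^Cm\rceil$ units and are bounded by $M+1$ on $\mathcal X$. Its risk is at most $\operatorname{polylog}(m)/m$. If $d\ge2$ and $f_0=f_*$, every estimator taking values in ICNNs with $N$ units has risk at least $c\{N\log(2N)\}^{-4/r}$.*

*Proof.* For bounded responses and a uniformly bounded class of pseudo-dimension $V\ge1$, the least squares risk is at most twice the best squared $L^2$ error plus $O(V\log m/m)$ (Györfi et al., 2002, Theorems 9.4 and 11.4). Apply Corollary 4.1 with $\varepsilon=m^{-1/2}$ and use $V\le CN^4$.

For the second claim, Theorem 4.2 shows that every ICNN with $N$ units has $L^1$ error at least $c\{N\log(2N)\}^{-2/r}$. The Cauchy–Schwarz inequality gives the result. ∎

Thus an ICNN needs $m^{r/4-o(1)}$ units to match the maxout risk at $f_*$, regardless of how it is trained.

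## 6. Conclusion and Discussion

Smoothness alone is enough for efficient approximation by input convex maxout networks. It is not enough for ICNNs with any choice of scalar activations. On the rational target $f_*$, depth and activation design improve on a maximum of affine functions by at most a logarithmic factor.

Several quantitative questions remain. We determine the two worst-case exponents only up to absolute constant factors. The constant $86$ has not been optimized, and the resulting bound improves on $\varepsilon^{-d/2}$ only for large $s$. The upper bound also uses convexity on a cube larger than the one on which error is measured. Finally, our results concern representation and estimation. They do not show that gradient training finds the networks constructed here.

## Appendix. Proofs of the supporting propositions

### A.1. Proof of Proposition 4.1

**Step 1. A node at each level.** Fix $x\in\mathcal X$. For each $j$, define
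$$
g(z)=D(z,x)/t_j+|z-x|^2,\qquad \mathcal B_j=\{z\in\mathcal X^+:g(z)\le1\}.
$$
These are convex bodies with $\mathcal B_{j+1}\subset\mathcal B_j$. We have $g=1$ on $\partial\mathcal B_j$, because $x$ has distance at least one from $\partial\mathcal X^+$.

By John's theorem, there are a center $o$ and a Euclidean norm $\|\cdot\|$ for which $\mathcal B_j$ lies between the balls of radii $1$ and $d$ about $o$. We apply (1) in this norm. Since $\nabla^2g=H_j/t_j$ and $H_{j+1}\preceq H_j$,
$$
|v|^2_{\widehat H_j(z)}\le6n^4t_j\|v\|^2,\qquad |v|^2_{\widehat H_{j+1}(z)}\le6n^4t_j\|v\|^2\qquad(z\in\mathcal B_j), \tag{18}
$$
where the second bound is for $j<J$.

Let $z^*$ minimize $g(z)-\|z-o\|^2/(4d^2)$ over $\mathcal B_j$. Comparison with $x$ gives $g(z^*)\le1/4$. Thus $z^*$ is an interior point, and $H^*=H_j(z^*)$ satisfies
$$
|v|^2_{H^*}\ge t_j\|v\|^2/(2d^2).
$$
The bounds (1) on the first and third derivatives of $g$ show that the ball $\|z-z^*\|\le1/Q$ lies in $\mathcal B_j$, and that $\frac12H^*\preceq H_j(z)\preceq\frac32H^*$ on this ball.

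Factor $H^*=U_*^\top\operatorname{diag}(\pi^*)U_*$ as in Section 3.3. Choose powers of two $w_i$ with $\delta_j\le\pi_i^*w_i^2<4\delta_j$. Rounding from the last coordinate to the first, as in Babai (1986), gives a point $y\in\prod_iw_i\mathbb Z$ with $|(U_*(y-z^*))_i|\le w_i/2$ for all $i$. Therefore
$$
|y-z^*|^2_{H^*}\le d\delta_j,\qquad \|y-z^*\|^2\le2d^3Q^{-3}\le Q^{-2}.
$$
It follows that $y\in\mathcal B_j$ and $\frac14H^*\preceq\widehat H_j(y)\preceq\frac94H^*$. By monotonicity of pivots, (8) holds. Hence $y_j=y$ is a node, and
$$
|v|^2_{\widehat H_j(y)}\ge t_j\|v\|^2/(8d^2). \tag{19}
$$
At the last level, (12) gives $D(x,y_J)\le2n^2t_J\le T_J$. Thus $x\in S_{y_J}$.

**Step 2. The position condition.** Write $y=y_j$ and $y'=y_{j+1}$, and keep the norm of level $j$. Both points lie in $\mathcal B_j$, so $\|y-y'\|\le2d$. By (18) and (19), $\widehat H_{j+1}(y')\preceq Q\widehat H_j(y)$. Their pivots thus satisfy $\pi_i'\le Q\pi_i$. Using (18) and (8), we get
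$$
(U(y'-y))_i^2\le\frac{24d^2n^4t_j}{\pi_i}\le\frac{Q^2t_j}{\pi_i'}\le4Q^{11}(w_i')^2<\frac{K^2(w_i')^2}4 .
$$
So $y'$ is the point selected by (10) in its color.

**Step 3. The coefficient condition.** Put $v_i=Kw_iU^{-1}e_i$. When an affine function is expanded as in (11), $\mu_0$ is its value at $y$ and $\mu_i$ is its linear part applied to $v_i$. By (8),
$$
|v_i|^2_{\widehat H_j(y)}\le9K^2\delta_j=9Q^{11}t_j.
$$
Hence $\|v_i\|\le Q^6$ by (19), and $|v_i|\le Q^6$ because $\widehat H_j\succeq t_jI$. We bound three contributions to the coefficients, each by $Q^7t_j=T_j/Q^2$.

First, apply (1) to $D(\cdot,x)/t_j$ on $\mathcal B_j$. It shows that the linear part of $\ell_{y'}-\ell_y$ has dual norm at most $4n^2t_j$. Also,
$$
|\ell_{y'}(y)-\ell_y(y)|=D(y,y')\le\{\nabla F(y)-\nabla F(y')\}^\top(y-y')\le8dn^2t_j.
$$
All coefficients of $\ell_{y'}-\ell_y$ are therefore at most $Q^7t_j$ in absolute value.

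Second, replacing $\ell$ by $\widehat\ell$ changes each coefficient by at most $2\eta Q^6\le Q^7t_j$.

Third, consider $a_{j+1}\psi_{y'}$. The bound is immediate for a digit or its complement. A coordinate $\xi_{y',k}$ vanishes at $y'$. By (9) and (18), the square of its linear part at any $v$ with $\|v\|\le Q^6$ is at most
$$
\frac{24n^4t_jQ^{12}}{Q^2T_{j+1}}\le Q^8,
$$
since $T_{j+1}=Q^3t_j$. Applying this to $v_i$ and to $y-y'$ bounds all coefficients by $a_{j+1}Q^4\le Q^7t_j$.

The total is at most $3T_j/Q^2\le a_j/Q$, which proves (11). ∎

### A.2. Proof of Proposition 4.2

Let $B=\lceil C\log(Q/\varepsilon)\rceil$. We have $t_J>\varepsilon/(2Q^{15})$. For a suitable $C$, the numbers $J$ and $\log_2(1/\eta)$ and the bit length of every node are therefore at most $B$.

**Step 1. The choice of $\widehat F$.** Partition space into half-open dyadic cubes of side $h$, where $1/(8\sqrt d\,n^2)<h\le1/(4\sqrt d\,n^2)$. At most $Cn^{2d}$ cubes meet $\mathcal X^+$. On each of them, expand $F$ about the lower corner $z\in\mathcal X^+$, in the variable $(y-z)/h$.

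By (1), the Taylor coefficients are bounded by one. Truncation at degree $k$ changes the value, gradient and Hessian by at most $Cn^42^{-k}$ on the part of the cube in $\mathcal X^+$. Take $k=O(B)$ and round the $O(B^d)$ coefficients to $O(B)$ bits. This defines $\widehat F$ with the required accuracy $\eta$.

The leading digits of the coordinates of $y$ identify its cube. A table of cost $O(B)$ and size $n^{2d}B^{O(1)}$ returns the coefficients for that cube.

**Step 2. The program.** We use the following result of Beame, Cook and Hoover (1986), together with the classical circuits for addition and comparison. Iterated sums, iterated products, comparisons and division with remainder of binary integers have fan-in-two circuits of polynomial size and logarithmic depth in the total input length. Rational numbers are kept as unreduced fractions.

The level, both colors and the type $\psi'$ are fixed constants of the program. Given the digits of $y$, it proceeds as follows.

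1. It looks up the relevant polynomial and computes $\widehat\ell_y$, $\widehat H_j(y)$ and $U$.
2. It computes $y'$ from (10) and rejects if $y'\notin\mathcal X^+$.
3. It performs a second lookup at $y'$, tests (8) and (11), and rejects if a test fails.
4. On rejection, it outputs $\lambda=(-1,0,\dots,0)$. Otherwise it outputs the numbers $\lambda_i=Q\mu_i/a_j$ for the type $\psi'$, truncated toward zero to $O(B)$ bits so that each $\mu_i$ changes by at most $\eta$.

All integers have $B^{O(1)}$ bits. The number of successive rounds of arithmetic depends only on $d$. The tests for different signal types run in parallel, and their conjunction has depth $O(\log B)$. The program therefore has cost $\Gamma\le B^{C_3}$ and size $n^{2d}B^{O(1)}$, where $C_3$ depends only on $d$.

**Step 3. The choice of $Q$.** Put $L=\log(n/\varepsilon)$, and let $Q$ be the least power of two above $C_4n^6L^{C_3}$. Then $B\le C(L+\log C_4)$, with $C$ independent of $C_4$. For large enough $C_4$, we thus have both $Q\ge100d^3n^6$ and $Q\ge8(d+1)\Gamma$.

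Let $\Psi_0$ be the circuit of Lemma 3.2, and set $\Psi(z)=a_j\Psi_0(z/a_j)$. This only rescales the additive constants, so $\Psi$ is a homogeneous circuit with $\Psi(0)\le2a_j$.

For $x\in S_y$, Lemma 3.3(1) gives $|\xi_{y,i}(x)|\le1$. The circuit therefore outputs
$$
\frac{a_j}Q\Big\{\lambda_0+\sum_{i=1}^d\lambda_i\xi_{y,i}(x)\Big\}.
$$
On rejection, this is $-a_j/Q$. On acceptance, truncation contributes an error of at most $(d+1)\eta$. Replacing the two functions $\widehat\ell$ by $\ell$ contributes at most $2(1+4\sqrt d)\eta$. The sum of these errors is at most $Q\eta$. ∎

## References

Amos, B., Xu, L. and Kolter, J. Z. (2017). Input convex neural networks. *ICML*.

Arya, S., da Fonseca, G. D. and Mount, D. M. (2017). Optimal approximate polytope membership. *SODA*.

Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6.

Bagby, T., Bos, L. and Levenberg, N. (2002). Multivariate simultaneous approximation. *Constr. Approx.* 18.

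Bakaev, E., Brunck, F., Hertrich, C., Reichman, D. and Yehudayoff, A. (2025). On the depth of monotone ReLU neural networks and ICNNs. Preprint.

Beame, P. W., Cook, S. A. and Hoover, H. J. (1986). Log depth circuits for division and related problems. *SIAM J. Comput.* 15.

Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bruna, J., Nagel, A. and Wainger, S. (1988). Convex hypersurfaces and Fourier transforms. *Ann. of Math.* 127.

Chen, Y., Shi, Y. and Zhang, B. (2019). Optimal control via neural networks: A convex approach. *ICLR*.

Domingo-Enrich, C., Schiff, Y. and Mroueh, Y. (2022). Learning with stochastic orders. arXiv:2205.13684.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

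Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hertrich, C. and Loho, G. (2024). Neural networks and (virtual) extended formulations. Preprint.

Huang, C.-W., Chen, R. T. Q., Tsirigotis, C. and Courville, A. (2021). Convex potential flows. *ICLR*.

Hundrieser, S., Kong, I. and Schmidt-Hieber, J. (2026). Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942.

Makkuva, A., Taghvaei, A., Oh, S. and Lee, J. (2020). Optimal transport mapping via input convex neural networks. *ICML*.

Opschoor, J. A. A., Schwab, C. and Zech, J. (2022). Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.* 55.

Park, Y. and Kim, Y. (2026). Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.

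Shi, J., Chen, Z., Huang, J. and Wang, H. (2026). Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* 11.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
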